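\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]
 {\par\medskip\noindent\textsc{Proof of #1.}\ }
 {\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Exact and Asymptotic Frequencies of Convergent Games with Any Number of Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider games with $n\geq2$ players, $m_i\geq 2$ strategies for player $i$, and i.i.d.\ continuous payoffs. A game is convergent if best responses, taken in a fixed cyclic order, lead from every profile to a pure Nash equilibrium. For equal $m_i$, Wiese and Heinrich found the frequency of convergent games with one pure equilibrium and left the case of several equilibria open for $n\geq3$. We give an exact transfer-matrix formula for every number of equilibria, every $n$ and all $m_i$. Writing $\sigma=\sum_i(m_i-1)/\prod_i m_i$, we then prove that the total frequency of convergent games is $e\sigma+O(\sigma^2)$, and that as $\sigma\to0$ the number of pure equilibria of a convergent game tends in law to $1+\mathrm{Poisson}(1)$. From a single given profile, the probability of reaching an equilibrium is $\sqrt{\pi\sigma/2}+O(\sigma)$. The error terms are uniform in the numbers of players and strategies.
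\end{abstract}

\begin{keyword}
Random games \sep best-response dynamics \sep pure Nash equilibrium \sep spanning forests \sep transfer matrices

\MSC 91A10 \sep 91A06 \sep 60C05
\end{keyword}

\end{frontmatter}

\section{Introduction}
A \emph{pure strategy Nash equilibrium} (PSNE) assigns one strategy to each player in such a way that nobody gains by deviating alone. A finite game need not have one, and when it does, players who adapt myopically need not find it.

Under the \emph{clockwork best-response dynamic}, the players $1,\dots,n$ move in this order, round after round, and the mover switches to the best strategy against the current choices of the others. Following Wiese and Heinrich \cite{WH}, we say that a game is \emph{convergent} if this dynamic reaches a PSNE from every initial profile, and we use their classification:
\begin{itemize}
\item Type A: the game is convergent and has exactly one PSNE;
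\item Type B: the game is convergent and has at least two PSNEs;
\item Type C: the game is not convergent.
\end{itemize}

The main theorem of \cite{WH} gives the frequency of Type A among random games in which all players have the same number of strategies. We determine the frequency of Type B, broken down by the number of PSNEs, and we allow the numbers of strategies to differ. It turns out that Type A accounts for only a fraction $1/e$ of large convergent games.

\subsection{Related Work}
We restrict attention to i.i.d.\ continuous payoffs. Let $m_i$ be the number of strategies of player $i$ and let $q=\prod_i m_i/\max_i m_i$.

Goldberg et al.\ \cite{GGN} and Dresher \cite{D} found the limiting probability $1-1/e$ that a PSNE exists. Powers \cite{P} and Rinott and Scarsini \cite{RS} proved Poisson(1) limits for the number of PSNEs. Wiese and Heinrich \cite{WH} represented a game by an $n$-partite graph and used the matrix-tree theorem to show that, if all $m_i=m$, the frequency of Type A is
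\begin{equation}\label{eq:WH}
r^{n-1}+\frac{m-1}{m-r}\left(\Big(\frac rm\Big)^{n-1}-1\right),\qquad r=1+\frac{m-1}{m^n}.
\end{equation}
For two players they also treated any number of PSNEs, using an enumeration of Austin \cite{A}; a recursion for that case is due to Pangallo et al.\ \cite{PHF}. They named multi-player games with several PSNEs as an open direction.

Heinrich et al.\ \cite[Theorem 1]{H} showed that the probability of reaching a PSNE from one given profile lies between
\begin{equation}\label{eq:H}
\frac{1}{4\sqrt{nq}}\qquad\text{and}\qquad\frac{6n\sqrt{\log q}}{\sqrt q},
\end{equation}
and they obtained the asymptotic value $\sqrt{\pi/m}$ for two players with $m$ strategies each. The upper bound in \eqref{eq:H} also bounds the total frequency of convergent games, and for $n\geq3$ it is the best such bound that we know of. Karelas et al.\ \cite{KLZ} described the best-response cycles of two-player games. When the order of play is not fixed, convergence is far more common; see Amiet et al.\ \cite{ACSZ} and Johnston et al.\ \cite{JSST}.

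\subsection{Our Contribution}
For every $k$, $n$ and $m_1,\dots,m_n$, we express the frequency of convergent games with $k$ PSNEs through products of $n$ explicit matrices whose order depends only on $k$ (Theorem \ref{thm:exact}). Formula \eqref{eq:WH} is the case of $1\times1$ matrices and equal $m_i$. We then prove two-sided bounds for all $k$ (Theorem \ref{thm:bounds}). They give the asymptotic frequency of all convergent games and the limit law of their number of PSNEs (Theorem \ref{thm:total}). For equal $m_i=m$ this frequency is asymptotic to $e\,n(m-1)/m^n$, which is roughly the square of the upper bound in \eqref{eq:H}. Finally, we replace the two bounds in \eqref{eq:H} by an asymptotic formula (Theorem \ref{thm:start}).

We take the graph and the use of the matrix-tree theorem from \cite{WH}, and the coupling of a trajectory with independent moves from \cite{H}. Our proofs read walks in the graph as words and equilibria as forbidden patterns. The reduction of pattern avoidance to a small matrix of overlaps goes back to Guibas and Odlyzko \cite{GO} and, for characteristic polynomials, to Lind \cite{L}; see also Ramsey \cite{R}. The additional step here is to factor the overlap matrix player by player, which lets us sum over all positions of the equilibria. The estimates use the standard device of counting only the first event of a run \cite{AGG}, together with the conditioning arguments of Erd\H{o}s and Lov\'asz \cite{EL} and of Boppana and Spencer \cite{BS}.

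\section{Methods}

\subsection{Notation}
There are $n\geq2$ players, and player $i$ has the strategy set $[m_i]=\{1,\dots,m_i\}$ with $m_i\geq2$. Player indices are always read modulo $n$. A \emph{profile} is an element $s$ of $\prod_i[m_i]$, and the \emph{environment} $s_{-i}$ is obtained by deleting its $i$-th coordinate. All payoffs are i.i.d.\ with a continuous distribution. Hence the best responses are almost surely unique, they are independent across players and environments, and those of player $i$ are uniform on $[m_i]$. \emph{Frequency} means probability in this ensemble.

Put
\[
M=\prod_{i=1}^n m_i,\qquad \alpha_i=\frac{m_i-1}{M},\qquad \beta_i=\frac{m_i}{M},\qquad \sigma=\sum_{i=1}^n\alpha_i .
\]
Thus $\sigma$ is the fraction of profiles that differ from a given one in exactly one coordinate, and $2/M\leq\sigma<1$. Since $1/(2q)\leq\sigma\leq n/q$ and $q\geq2^{n-1}$, we have $\sigma\to0$ if and only if $q\to\infty$. This is what we mean by \emph{large} games. If all $m_i=m$, then $\sigma=n(m-1)/m^n$, which tends to zero as $n+m\to\infty$.

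We write $p^k$ for the frequency of convergent games with exactly $k$ PSNEs (the superscript is an index), and $p=\sum_{k\geq1}p^k$. All constants in $O(\cdot)$ are absolute.

\subsection{Games as Graphs}
The \emph{full $n$-partite graph} of \cite{WH} has, in its $i$-th layer, one node $[s]_i=(i,s_{-i})$ for each environment of player $i$. It has an edge $[s]_i\to[s]_{i+1}$ for each profile $s$ and each $i$, so the nodes of layer $i$ have out-degree $m_i$. Let $V$ be its set of nodes and $P$ the transition matrix of the walk that follows a uniformly chosen outgoing edge. For $W\subseteq V$, let $P_W$ be the principal submatrix on $W$.

A game keeps one outgoing edge at each node, namely the one given by the best response. These edges are independent and uniform, and the clockwork dynamic follows them. A profile $s$ is a PSNE exactly when the cycle $[s]_1\to\dots\to[s]_n\to[s]_1$ is kept. Every cycle of length $n$ has this form, and the game is convergent exactly when no longer cycle is kept.

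For a set $S$ of profiles, let $V(S)=\{[s]_i:s\in S,\ 1\leq i\leq n\}$. We call $S$ \emph{admissible} if any two of its members differ in at least two coordinates, or equivalently if $|V(S)|=n|S|$. The set of PSNEs is admissible, since best responses are unique.

\section{Results}

\subsection{Type A: One equilibrium}
We begin with the simplest case of the general formula.

\begin{theorem}\label{thm:one}
For all $n\geq2$ and $m_1,\dots,m_n\geq2$,
\[
p^1=\frac{M}{M-1}\left(\prod_{i=1}^n(1+\alpha_i)-1\right).
\]
\end{theorem}

In particular, $p^1$ does not depend on the order in which the players move. For $m_i=m$ it equals $(r^n-1)/(1-m^{-n})$. This agrees with \eqref{eq:WH}, because $(m-1)/(m-r)=M/(M-1)$.

\subsection{Type B: Several equilibria}
Fix $k\geq1$. Consider vectors $y$ with one coordinate $y_0$ and one coordinate $y_{ab}$ for each ordered pair of distinct $a,b\in[k]$. Write $\bar y_b=y_0-\sum_{c\neq b}y_{bc}$. For $x\in[m_i]^k$, define the matrix $R_i(x)$ of order $k^2-k+1$ by
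\begin{equation}\label{eq:R}
\big(R_i(x)y\big)_0=y_0+\alpha_i\sum_{b=1}^k\bar y_b,\qquad
\big(R_i(x)y\big)_{ab}=\begin{cases}m_i\,y_{ab}&\text{if }x_a=x_b,\\ \beta_i\,\bar y_b&\text{if }x_a\neq x_b.\end{cases}
\end{equation}
Here $x$ lists the strategies that player $i$ uses in the $k$ equilibria. Let
\[
\widehat R_i(x)=R_i(x)\oplus\diag\big(\ind[x_a=x_b]\big)_{a<b},\qquad
T_{i,j}=\frac1{m_i^k}\sum_{x\in[m_i]^k}\Lambda^j\widehat R_i(x).
\]
The matrix $\widehat R_i(x)$ has order $h=1+3\binom k2$, and $\Lambda^j$ denotes the $j$-th exterior power, that is, the matrix of $j\times j$ minors, with $\Lambda^0=1$.

\begin{theorem}\label{thm:exact}
For all $k\geq1$, $n\geq2$ and $m_1,\dots,m_n\geq2$,
\[
p^k=\frac1{k!}\left(\frac M{M-1}\right)^{k}\ \sum_{j=0}^{h}(-1)^{j+1}\tr\big(T_{n,j}\cdots T_{1,j}\big).
\]
\end{theorem}

The matrix $\widehat R_i(x)$ depends on $x$ only through the partition of $[k]$ into classes of equal entries, and a partition with $b$ classes arises from $m_i(m_i-1)\cdots(m_i-b+1)$ vectors $x$. For fixed $k$, the formula therefore takes a number of arithmetic operations that is linear in $n$ and independent of the $m_i$. If all $m_i$ are equal, each product is an $n$-th power.

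A formula that stays simple as $k$ grows is not to be expected: for three players with $m$ strategies each and $k=m^2$, the number $M^kp^k$ counts the Latin squares of order $m$. For $k=2$, however, $2\times2$ matrices suffice.

\begin{corollary}\label{cor:two}
Let
\[
B_i=\begin{pmatrix}(1+\alpha_i)(1+2\alpha_i)&-2\alpha_i(1+\alpha_i)\\ \alpha_i\beta_i&m_i-\alpha_i\beta_i\end{pmatrix}.
\]
Then
\begin{align*}
p^2={}&\frac{M^2}{2(M-1)^2}\Big(\prod_i(1+\alpha_i)+\prod_i\big(m_i(1+2\alpha_i)-\alpha_i\beta_i\big)-\tr(B_n\cdots B_1)\Big)\\
&-\frac M2\Big(\prod_i(1+2\alpha_i)-1\Big).
\end{align*}
\end{corollary}

For three players with two strategies each, this gives $\frac{4111}{1024}-\frac{3904}{1024}=\frac{828}{4096}$, the value computed in \cite{WH}.

To describe the size of $p^k$, let $\rho_k$ be the probability that $k$ independent uniform profiles pairwise differ in at least two coordinates.

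\begin{theorem}\label{thm:bounds}
For all $k\geq1$, $n\geq2$ and $m_1,\dots,m_n\geq2$, we have $1-k^2\sigma\leq\rho_k\leq1$ and
\[
(1-16k\sigma)\,\frac{\sigma\rho_k}{(k-1)!}\ \leq\ p^k\ \leq\ (1+240k\sigma)\,\frac{\sigma\rho_k}{(k-1)!}.
\]
In particular, $p^k\sim\sigma/(k-1)!$ whenever $k^2\sigma\to0$.
\end{theorem}

\subsection{Types A and B: All convergent games}
The bounds of Theorem \ref{thm:bounds} can be summed over $k$.

\begin{theorem}\label{thm:total}
Uniformly in $n\geq2$ and $m_1,\dots,m_n\geq2$, the frequency of convergent games is
\[
p=e\sigma+O(\sigma^2).
\]
Given that the game is convergent, the law of its number of PSNEs is within total variation distance $O(\sigma)$ of $1+\mathrm{Poisson}(1)$. The frequency of Type B divided by that of Type A is $e-1+O(\sigma)$.
\end{theorem}

Consequently, among $n$-player, $m$-strategy games, Type B is more frequent than Type A for all but finitely many pairs $(n,m)$. For $n=2$ this was observed numerically in \cite{WH}. The order of the error in $p$ cannot be improved, since expanding the two-player formula of \cite[Theorem 3]{WH} gives $p=e\sigma-(6e+o(1))m^{-2}$.

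\subsection{Convergence from a given profile}
Let $p^{*}$ be the probability that the clockwork dynamic reaches a PSNE from a given initial profile. By symmetry it does not depend on the profile.

\begin{theorem}\label{thm:start}
Uniformly in $n\geq2$ and $m_1,\dots,m_n\geq2$,
\[
p^{*}=\sqrt{\frac{\pi\sigma}{2}}+O(\sigma).
\]
\end{theorem}

For $m_i=m$ the order of $p^*$ is thus $\sqrt{n/q}$, to be compared with \eqref{eq:H}. For $n=2$ we recover the asymptotic value $\sqrt{\pi/m}$ of \cite{H}.

\section{Conclusion}
For i.i.d.\ continuous payoffs and clockwork play, we have found the exact frequency of convergent games with any prescribed number of PSNEs. In large games the single parameter $\sigma$ governs convergence. Type A has frequency about $\sigma$, Type B about $(e-1)\sigma$, and a single trajectory reaches an equilibrium with probability about $\sqrt{\pi\sigma/2}$.

We have not optimised the constants in Theorem \ref{thm:bounds}, and we have not determined the finite list of pairs $(n,m)$ for which Type A is the more frequent type. Correlated payoffs, and playing sequences in which a player moves several times per round, also remain to be treated. In both settings the edges of the graph need no longer be independent.

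\section{Proofs}
We need two lemmas. The first translates the problem into one about words. Given letters $\xi_t\in[m_t]$, let $v_t$ be the node of layer $t$ whose environment consists of $\xi_{t-n+1},\dots,\xi_{t-1}$. A \emph{random cyclic word of $\ell$ rounds} is a family $(\xi_t)_{t\in\Z/n\ell\Z}$ of independent uniform letters. For $W\subseteq V$, let $\omega_\ell(W)$ be the probability that all nodes $v_t$ of this word lie in $W$. For admissible $S$, put
\[
F(S)=\det\big(I-P_{V\setminus V(S)}\big),
\]
where an empty determinant equals $1$.

\begin{lemma}\label{lem:forest}
\emph{(a)} We have $0\leq F(S)\leq1$ and $p^k=M^{-k}\sum_S F(S)$, where the sum is over the admissible sets of size $k$.

\emph{(b)} For $0\leq z<1$, and also for $z=1$ if $W\neq V$,
\[
\det(I-zP_W)=\exp\Big(-\sum_{\ell\geq1}\frac{z^{n\ell}\,\omega_\ell(W)}{\ell}\Big).
\]
In particular, $\det(I-zP)=1-z^n$.
\end{lemma}

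\begin{proofof}{Lemma \ref{lem:forest}}
Part (a) is a form of the matrix-tree theorem. Let $W=V\setminus V(S)$, and let $Q$ be the adjacency matrix of the kept edges. If $W$ contains no kept cycle, then $Q_W$ is nilpotent and $\det(I-Q_W)=1$. Otherwise the indicator vector of such a cycle is a left null vector of $I-Q_W$. The rows of $Q$ are independent and $\E Q=P$. By multilinearity, $F(S)$ is therefore the probability that $W$ contains no kept cycle.

The event that all members of $S$ are PSNEs has probability $M^{-k}$. It depends only on the edges leaving $V(S)$, so it is independent of the previous event. Both occur exactly when the game is convergent and $S$ is its set of PSNEs.

For (b), the map $\xi\mapsto(v_1,\dots,v_{n\ell})$ is a bijection from the cyclic words of $\ell$ rounds to the closed walks of length $n\ell$ that start in layer $1$. Each such walk has weight $M^{-\ell}$ under $P$. By rotation, every layer contributes equally to the trace. Thus $\tr P_W^{n\ell}=n\,\omega_\ell(W)$, while the other positive powers have trace zero. Now use $\log\det(I-A)=-\sum_{t\geq1}\tr (A^t)/t$. This applies because $P$ is irreducible and stochastic, so that $zP_W$ has spectral radius less than $1$ in the stated cases.
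\end{proofof}

The second lemma combines the local lemma \cite{EL} with an inequality of Suen's type \cite{S}. We include a proof, along the lines of \cite{EL,BS}, to obtain the form that we use.

\begin{lemma}\label{lem:avoid}
Let $(A_j)$ be finitely many events, where $A_j$ is determined by a non-empty subset $I_j$ of a family of independent random variables. Write $j\sim j'$ if $I_j\cap I_{j'}\neq\emptyset$, and suppose that $\sum_{j'\sim j}\Pr(A_{j'})\leq\delta\leq1/8$ for every $j$. Let $N_J$ be the event that no $A_j$ with $j\in J$ occurs, and put
\[
\mu=\sum_j\Pr(A_j),\qquad \Delta=\sum_{j'<j,\ j'\sim j}\Pr(A_j\cap A_{j'}).
\]

\emph{(a)} For all $J,j,j'$ we have $\Pr(N_J)>0$ and
$\Pr(A_j\cap A_{j'}\mid N_J)\leq2\Pr(A_j\cap A_{j'})$.

\emph{(b)} The probability that no $A_j$ occurs lies between $e^{-\mu(1+5\delta)}$ and $e^{-\mu+2\Delta}$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:avoid}}
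Consider any event $B$ determined by a set $I$ of the variables, such that $\eta=\sum_{j:I_j\cap I\neq\emptyset}\Pr(A_j)<1/2$. We show by induction on $|J|$ that $\Pr(N_J)>0$ and that, for all such $B$,
\begin{equation}\label{eq:cond}
\Pr(B\mid N_J)\leq\frac{\Pr(B)}{1-2\eta}.
\end{equation}
This is clear for $J=\emptyset$. For a proper subset $J'$ of $J$, the induction hypothesis gives $\Pr(A_j\mid N_{J'})\leq2\Pr(A_j)<1$ for every $j$, and hence $\Pr(N_J)>0$. Let $J_1=\{j\in J:I_j\cap I\neq\emptyset\}$ and $J_2=J\setminus J_1$. Then $B$ is independent of $N_{J_2}$, which settles the case $J_1=\emptyset$. Otherwise $J_2$ is a proper subset of $J$, and
\[
\Pr(B\mid N_J)\leq\frac{\Pr(B\mid N_{J_2})}{\Pr(N_{J_1}\mid N_{J_2})}\leq\frac{\Pr(B)}{1-2\sum_{j\in J_1}\Pr(A_j)}.
\]
This proves \eqref{eq:cond}. For $B=A_j\cap A_{j'}$ we have $\eta\leq2\delta\leq1/4$, which gives (a).

For (b), fix $j$, let $J=\{j':j'<j\}$, and put $x_j=\Pr(A_j\mid N_J)$. The probability in question is $\prod_j(1-x_j)$. By \eqref{eq:cond} and $\Pr(A_j)\leq\delta$,
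\[
-\log(1-x_j)\leq\frac{x_j}{1-x_j}\leq\frac{\Pr(A_j)}{1-3\delta}\leq(1+5\delta)\Pr(A_j),
\]
which gives the lower bound. Splitting $J$ as above with $I=I_j$ and using (a), we get
\[
x_j\geq\Pr(A_j\cap N_{J_1}\mid N_{J_2})\geq\Pr(A_j)-2\sum_{j'\in J_1}\Pr(A_j\cap A_{j'}).
\]
The upper bound follows from $1-x_j\leq e^{-x_j}$.
\end{proofof}

\begin{proofof}{Theorems \ref{thm:one} and \ref{thm:exact}}
Fix distinct profiles $s^1,\dots,s^k$. Let $S$ be the set that they form, and write $R_i=R_i(s_i^1,\dots,s_i^k)$. The main part of the proof is the identity
\begin{equation}\label{eq:key}
\det(R_n\cdots R_1-I)=\begin{cases}(1-1/M)^k\,F(S)&\text{if $S$ is admissible},\\ 0&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 1: Reduction to order $nk$.} Let $0<z<1$ and $w=z^n$. Define a matrix $\Gamma$ indexed by $[k]\times\Z/n\Z$ by
\[
\Gamma_{(a,i),(b,j)}=(I-zP)^{-1}\big([s^a]_i,[s^b]_j\big).
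\]
If $S$ is not admissible, then $\Gamma$ has two equal rows and $\det\Gamma=0$. If $S$ is admissible, Jacobi's identity for complementary minors and Lemma \ref{lem:forest}(b) give
\begin{equation}\label{eq:jacobi}
(1-w)\det\Gamma=\det\big(I-zP_{V\setminus V(S)}\big).
\end{equation}

\emph{Step 2: The entries.} Put $g_l^{ab}=m_l\,\ind[s^a_l=s^b_l]$. In $t$ steps from layer $i$, the walk resamples the strategies of players $i,\dots,i+t-1$, and the final node does not record the strategy of player $i+t$. Hence, for all $t\geq0$,
\begin{equation}\label{eq:Pt}
P^t\big([s^a]_i,[s^b]_{i+t}\big)=\frac{m_{i+t}}M\prod_{l=i+t+1}^{i+n-1}g_l^{ab},
\end{equation}
where the product is empty for $t\geq n-1$.

Let $C$ have the entries $C_{(b,j-1),(b,j)}=z/m_{j-1}$ and zeros elsewhere, so that $\det(I-C)=(1-w/M)^k$. The entry of $\Gamma(I-C)$ at $((a,i),(b,j))$ is a power series in $z$ that contains only exponents $t\equiv j-i \pmod n$. For $t\geq1$, the coefficient of $z^t$ is
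\[
P^t\big([s^a]_i,[s^b]_j\big)-\frac1{m_{j-1}}P^{t-1}\big([s^a]_i,[s^b]_{j-1}\big).
\]
By \eqref{eq:Pt}, this equals $\alpha_j$ for $t\geq n$, and for $1\leq t<n$ it equals
\begin{equation}\label{eq:coef}
\frac{m_j-g_j^{ab}}M\prod_{l=i+t+1}^{i+n-1}g_l^{ab}.
\end{equation}
For $t=0$ the coefficient is $\ind[s^a_{-i}=s^b_{-i}]$. At $t=0$, the expression \eqref{eq:coef} is the indicator that $s^a$ and $s^b$ differ exactly in coordinate $i$. Since the profiles are distinct, the coefficient is $\ind[a=b]$ plus \eqref{eq:coef}.

Summing over $t$, we obtain $\Gamma(I-C)=I+K$, where for $1\leq d\leq n$
\begin{equation}\label{eq:K}
K_{(a,j+d),(b,j)}=z^{n-d}\left(\frac{w}{1-w}\,\alpha_j+\frac{m_j-g_j^{ab}}M\prod_{l=j+1}^{j+d-1}g_l^{ab}\right).
\end{equation}

\emph{Step 3: Separating the players.} On the space of vectors $y$ used in \eqref{eq:R}, let $D_j$ be the diagonal matrix with entry $1$ at coordinate $0$ and entry $g_j^{ab}$ at coordinate $ab$. Let $Xy=(\bar y_1,\dots,\bar y_k)$, and for $u\in\mathbb R^k$ let
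\[
(Y_ju)_0=\alpha_j\sum_b u_b,\qquad (Y_ju)_{ab}=\frac{m_j-g_j^{ab}}M\,u_b .
\]
Then $R_j=D_j+Y_jX$. Since the profiles are distinct, $D_1\cdots D_n=\diag(1,0,\dots,0)$.

We form three block matrices with blocks indexed by $\Z/n\Z$. The matrix $\mathbf X$ has $X$ in each diagonal position. The matrices $\mathbf D$ and $\mathbf Y$ have $z^{-1}D_j$ and $z^{-1}Y_j$, respectively, in position $(j+1,j)$. All other blocks are zero. Then $I-\mathbf D^n$ is block diagonal, and its inverse has the blocks $\diag(-w/(1-w),1,\dots,1)$. Therefore
\[
\mathbf X(I-\mathbf D)^{-1}\mathbf Y=\sum_{d=1}^n\mathbf X\,\mathbf D^{d-1}(I-\mathbf D^n)^{-1}\mathbf Y .
\]
Only the $d$-th summand contributes to the entry at $((a,j+d),(b,j))$, and it contributes
\[
z^{-d}\left(-\frac w{1-w}\,\alpha_j-\frac{m_j-g_j^{ab}}M\prod_{l=j+1}^{j+d-1}g_l^{ab}\right).
\]
This includes the case $a=b$, in which the second term vanishes. Comparison with \eqref{eq:K} shows that $K=-w\,\mathbf X(I-\mathbf D)^{-1}\mathbf Y$.

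If the only non-zero blocks of a matrix $\mathbf A$ are $A_j$ in position $(j+1,j)$, block elimination gives $\det(I-\mathbf A)=\det(I-A_n\cdots A_1)$. Combining this with $\det(I-AB)=\det(I-BA)$, we get
\begin{align*}
\det(I+K)&=\frac{\det(I-\mathbf D-w\mathbf Y\mathbf X)}{\det(I-\mathbf D)}\\
&=\frac{\det\big(I-w^{-1}(D_n+wY_nX)\cdots(D_1+wY_1X)\big)}{1-w^{-1}}.
\end{align*}
Hence, as $z\to1$,
\[
(1-w/M)^k(1-w)\det\Gamma=(1-w)\det(I+K)\longrightarrow-\det(I-R_n\cdots R_1).
\]
The order $k^2-k+1$ is odd, so the limit equals $\det(R_n\cdots R_1-I)$. Together with Step 1, this proves \eqref{eq:key}.

\emph{Step 4: Summing over the equilibria.} Now let $s^1,\dots,s^k$ be independent uniform profiles, and write $\widehat R_i=\widehat R_i(s_i^1,\dots,s_i^k)$. The second block of $\widehat R_n\cdots\widehat R_1$ is $\diag(\ind[s^a=s^b])_{a<b}$. Thus $-\det(I-\widehat R_n\cdots\widehat R_1)$ vanishes if two of the profiles coincide, and otherwise equals the left side of \eqref{eq:key}. By Lemma \ref{lem:forest}(a),
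\begin{equation}\label{eq:mean}
k!\,(1-1/M)^k\,p^k=-\E\det\big(I-\widehat R_n\cdots\widehat R_1\big).
\end{equation}
We have $\det(I-A)=\sum_j(-1)^j\tr\Lambda^jA$ and $\Lambda^j(AB)=\Lambda^jA\,\Lambda^jB$. The matrices $\widehat R_1,\dots,\widehat R_n$ are independent, and $\E\Lambda^j\widehat R_i=T_{i,j}$. This proves Theorem \ref{thm:exact}.

For $k=1$ we have $h=1$, $T_{i,0}=1$ and $T_{i,1}=1+\alpha_i$, which gives Theorem \ref{thm:one}.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:two}}
In the coordinates $y_0$, $(y_{12}+y_{21})/2$, $(y_{12}-y_{21})/2$, the matrix $R_i(x)$ splits as $U_i\oplus\lambda_i$. It equals
\[
\begin{pmatrix}1+2\alpha_i&-2\alpha_i\\0&m_i\end{pmatrix}\oplus m_i
\qquad\text{or}\qquad
\begin{pmatrix}1+2\alpha_i&-2\alpha_i\\ \beta_i&-\beta_i\end{pmatrix}\oplus\beta_i,
\]
according as $x_1=x_2$ or $x_1\neq x_2$. With $U=U_n\cdots U_1$ and $\lambda=\prod_i\lambda_i$,
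\[
\det(R_n\cdots R_1-I)=(\lambda-1)(1-\tr U+\det U).
\]
We first average over all pairs of profiles, equal or not. The first case above has probability $1/m_i$, and $(1-1/m_i)\beta_i=\alpha_i$. Thus $\E\det U_i=1+\alpha_i$ and $\E U_i=I+\alpha_iH$, where $H=\left(\begin{smallmatrix}2&-2\\1&-1\end{smallmatrix}\right)$ has eigenvalues $0$ and $1$. It follows that $\E(1-\tr U+\det U)=0$. Moreover,
\[
\E\lambda_i=1+\alpha_i,\qquad \E(\lambda_iU_i)=B_i,\qquad \E(\lambda_i\det U_i)=m_i(1+2\alpha_i)-\alpha_i\beta_i .
\]
The mean of the determinant is therefore the first large bracket in the corollary.

To obtain the right side of \eqref{eq:mean}, we remove the pairs of equal profiles. They have probability $1/M$ and determinant $(M-1)^2\big(\prod_i(1+2\alpha_i)-1\big)$. Dividing by $2(1-1/M)^2$ gives the formula.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:bounds}}
The number of profiles that differ from a given one in at most one coordinate is $1+\sigma M\leq\frac32\sigma M$. A union bound gives $\rho_k\geq1-k^2\sigma$.

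If $\rho_k=0$, then $p^k=0$. Otherwise Lemma \ref{lem:forest}(a) gives
\begin{equation}\label{eq:avg}
p^k=\frac{\rho_k}{k!}\,\E F(S),
\end{equation}
where $S$ is a uniform admissible set of size $k$. If $k\sigma>1/16$, the claimed lower bound is negative, and the upper bound follows from $F(S)\leq1\leq k\sigma(1+240k\sigma)$. From now on assume $k\sigma\leq1/16$.

\emph{Step 1: Entries into $V(S)$.} Fix an admissible set $S$ of size $k$, and take a random cyclic word of $\ell$ rounds. For $t\in\Z/n\ell\Z$ and a profile $s$, let
\[
A_{t,s}=\{\xi_u=s_u\text{ for }t-n<u<t,\ \text{ and }\ \xi_{t-n}\neq s_t\}.
\]
This says that $v_t=[s]_t$ but $v_{t-1}\neq[s]_{t-1}$. The event is determined by the $n$ letters $\xi_{t-n},\dots,\xi_{t-1}$ and has probability $\alpha_t$. Let $\nu_\ell$ be the probability that no $A_{t,s}$ with $s\in S$ occurs.

If the word avoids $V(S)$, none of these events occurs. If none occurs and $v_t=[s]_t$ for some $t$ and some $s\in S$, then going backwards shows that the word is $s$ repeated $\ell$ times. Conversely, by admissibility, none of the events occurs for these $k$ periodic words. Thus $\omega_\ell(V\setminus V(S))=\nu_\ell-kM^{-\ell}$, and Lemma \ref{lem:forest}(b) gives
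\begin{equation}\label{eq:Fnu}
F(S)=(1-1/M)^{-k}\exp\Big(-\sum_{\ell\geq1}\frac{\nu_\ell}\ell\Big).
\end{equation}

Two events $A_{t,s}$ and $A_{u,s'}$ share a letter exactly when $u\equiv t+d\pmod{n\ell}$ for some $|d|<n$. For given $t$, each player has at most two such times $u$. Hence Lemma \ref{lem:avoid} applies for every $\ell\geq1$, with $\mu=\ell k\sigma$ and $\delta=2k\sigma$.

\emph{Step 2: The upper bound.} Lemma \ref{lem:avoid}(b) gives $\nu_\ell\geq\exp(-\ell k\sigma(1+10k\sigma))$. Also $(1-1/M)^k\geq1-k\sigma/2$. By \eqref{eq:Fnu},
\[
F(S)\leq\frac{1-e^{-k\sigma(1+10k\sigma)}}{1-k\sigma/2}\leq k\sigma\,\frac{1+10k\sigma}{1-k\sigma/2}\leq k\sigma(1+11k\sigma).
\]
With \eqref{eq:avg}, this proves the upper bound.

\emph{Step 3: The lower bound.} For $0<d<n$, the events $A_{t,s}$ and $A_{t+d,s}$ are disjoint, because the first requires the letter $\xi_{t+d-n}$ to agree with $s$ and the second requires it to differ. So only pairs of distinct profiles contribute to $\Delta$. For $\ell\geq2$ and any profiles $s,s'$, put
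\[
\gamma(s,s')=\sum_{t=1}^n\ \sum_{|d|<n}\Pr(A_{t,s}\cap A_{t+d,s'}).
\]
Each term involves at most $2n-1$ consecutive letters, so $\gamma(s,s')$ does not depend on $\ell\geq2$. It is symmetric in $s$ and $s'$. Thus $\Delta=\ell\,\gamma(S)$, where $\gamma(S)$ is the sum of $\gamma(s,s')$ over the unordered pairs of distinct members of $S$.

Let $\theta=k\sigma-2\gamma(S)$. By Lemma \ref{lem:avoid}(b), $\nu_\ell\leq e^{-\ell\theta}$ for $\ell\geq2$, and trivially $\nu_1\leq1$. Suppose that $\theta>0$ and put $\zeta=1-e^{-\theta}$. Then \eqref{eq:Fnu} yields
\[
F(S)\geq\exp\Big(-1-\sum_{\ell\geq2}\frac{e^{-\ell\theta}}{\ell}\Big)=\zeta e^{-\zeta}\geq \zeta-\zeta^2\geq\theta-\tfrac32\theta^2 .
\]
Consequently
\begin{equation}\label{eq:Flow}
F(S)\geq k\sigma-2\gamma(S)-\tfrac32k^2\sigma^2,
\end{equation}
and this holds trivially if $\theta\leq0$.

It remains to bound $\E\gamma(S)$, which is zero for $k=1$. Let $s,s'$ be independent uniform profiles. For a fixed word, the events $A_{t,s}$ and $A_{u,s'}$ are then independent, with probabilities $\alpha_t$ and $\alpha_u$. Hence $\E\gamma(s,s')\leq2\sigma^2$.

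Now list the members of the uniform admissible set $S$ in random order, and condition on all but two of them. The remaining pair is uniform among the admissible completions, of which there are at least $M^2(1-\frac32k\sigma)^2\geq\frac45M^2$. Its law is therefore at most $\frac54$ times the uniform law on pairs, and
\[
\E\gamma(S)\leq\frac54\binom k2\,2\sigma^2\leq\frac54k^2\sigma^2 .
\]
By \eqref{eq:Flow}, $\E F(S)\geq k\sigma(1-4k\sigma)$. With \eqref{eq:avg}, this proves the lower bound.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:total}}
Theorem \ref{thm:bounds} gives $|p^k-\sigma/(k-1)!|\leq240k^2\sigma^2/(k-1)!$ for all $k\geq1$. Hence
\[
\sum_{k\geq1}\left|\frac{p^k}{e\sigma}-\frac{e^{-1}}{(k-1)!}\right|=O(\sigma).
\]
In particular, $p/(e\sigma)=1+O(\sigma)$. Replacing $p^k/(e\sigma)$ by $p^k/p$ changes the sum by at most $|p/(e\sigma)-1|$, which proves the statement on total variation. Finally, $p-ep^1=O(\sigma^2)$, and $p^1\geq\sigma$ by Theorem \ref{thm:one}. So $(p-p^1)/p^1=e-1+O(\sigma)$.
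\end{proofof}

\begin{proofof}{Theorem \ref{thm:start}}
We may assume $\sigma\leq1/200$, since otherwise the error term absorbs everything. Let $(\xi_t)_{t\geq1-n}$ be independent uniform letters, now not cyclic, and let $\tau$ be the first $t$ with $v_t\in\{v_1,\dots,v_{t-1}\}$. Start the dynamic at the profile $(\xi_{1-n},\dots,\xi_0)$, and reveal each best response when it is first needed. At a new node it is uniform and independent of the past, so we may couple the dynamic to follow $v_1,\dots,v_\tau$. At time $\tau$ it closes the cycle in which it then remains. Thus
\[
p^*=\Pr(v_\tau=v_{\tau-n}).
\]

\emph{Step 1: Repetitions.} For $1\leq u<t$ with $u\equiv t\pmod n$, define
\[
E_{u,t}=\{v_u=v_t,\ \xi_{u-n}\neq\xi_{t-n}\}\quad(u\geq2),\qquad E_{1,t}=\{v_1=v_t\}.
\]
If $u\geq2$, $v_u=v_t$ and $\xi_{u-n}=\xi_{t-n}$, then $v_{u-1}=v_{t-1}$. Hence $\tau>t$ exactly when no $E_{u',t'}$ with $t'\leq t$ occurs, and
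\begin{equation}\label{eq:pstar}
p^*=\sum_{t>n}\Pr\big(E_{t-n,t}\cap\{\tau\geq t\}\big).
\end{equation}

For each player, $E_{u,t}$ imposes at most one condition, namely that two specified letters of that player are equal, or that they differ. So $\Pr(E_{u,t})=\alpha_t$ for $u\geq2$, and $\Pr(E_{1,t})=\alpha_1+1/M\leq2\alpha_1$. We claim that for $(u,t)\neq(u',t')$,
\begin{equation}\label{eq:pair}
\Pr(E_{u,t}\cap E_{u',t'})\leq\Pr(E_{u,t})\Pr(E_{u',t'}).
\end{equation}
Conditions of this kind on two different pairs of uniform letters are independent, even if the pairs share one letter. The two events are therefore independent unless they constrain the same pair. In that case $t-u=t'-u'$ and, say, $t<t'<t+n$. Then $u'\geq2$, so $E_{u',t'}$ requires $\xi_{u'-n}\neq\xi_{t'-n}$, whereas $E_{u,t}$ requires these letters to be equal. The events are then disjoint, and \eqref{eq:pair} follows.

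\emph{Step 2: The law of $\tau$.} Put $L_0=\lfloor1/(64\sigma)\rfloor\geq3$ and $f_L=\Pr(\tau>nL)$. For $1\leq L\leq L_0$, consider the events $E_{u,t}$ with $t\leq nL$. Their probabilities sum to
\[
\mu=\binom L2\sigma+\frac{L-1}M=\frac{\sigma L^2}2+O(\sigma L).
\]
The event $E_{u,t}$ is determined by the $n$ letters before $u$ and the $n$ letters before $t$. If $E_{u',t'}$ shares a letter with it, then $u'$ or $t'$ is at distance less than $n$ from $u$ or $t$. Each player $i$ has at most four such times, and each of these times belongs to at most $L$ events, each of probability at most $2\alpha_i$. So Lemma \ref{lem:avoid} applies with $\delta=8L\sigma\leq1/8$. By \eqref{eq:pair}, $2\Delta\leq\mu\delta$, and therefore $e^{-\mu(1+5\delta)}\leq f_L\leq e^{-\mu(1-\delta)}$. For $0\leq L\leq L_0$ this gives
\begin{equation}\label{eq:fL}
f_L=O\big(e^{-\sigma L^2/4}\big),\qquad \log f_L=-\frac{\sigma L^2}2+O(\sigma L+\sigma^2L^3).
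\end{equation}
By the mean value theorem,
\[
\big|f_L-e^{-\sigma L^2/2}\big|=O\big((\sigma L+\sigma^2L^3)\,e^{-\sigma L^2/4}\big),
\]
and these errors have a bounded sum over $L$. Comparing the remaining sum with a Gaussian integral, we obtain
\begin{equation}\label{eq:sum}
\sum_{L=0}^{L_0}f_L=\sqrt{\frac\pi{2\sigma}}+O(1).
\end{equation}

\emph{Step 3: Closing a cycle of length $n$.} Let $3\leq L\leq L_0$, and let $t$ lie in round $L$, that is, $n(L-1)<t\leq nL$. Write $E=E_{t-n,t}$ and $N=\{\tau>t-2n\}$. The event $E$ depends on letters with index at least $t-2n$, and $N$ depends on earlier letters. Hence
\[
\Pr(E\cap\{\tau\geq t\})\leq\Pr(E\cap N)=\alpha_t\Pr(N).
\]
If $N$ occurs and $\tau<t$, then some $E'=E_{u',t'}$ with $t-2n<t'<t$ occurs. The probabilities of these events sum to at most $4L\sigma$. By Lemma \ref{lem:avoid}(a) and \eqref{eq:pair}, each of them satisfies $\Pr(E\cap E'\mid N)\leq2\alpha_t\Pr(E')$. Therefore
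\[
\Pr(E\cap\{\tau\geq t\})\geq(1-8L\sigma)\,\alpha_t\Pr(N).
\]
Since $f_{L-2}\leq\Pr(N)\leq f_{L-3}$, the contribution of round $L$ to \eqref{eq:pstar} lies between $(1-8L\sigma)\sigma f_{L-2}$ and $\sigma f_{L-3}$.

The first two rounds contribute at most $2\sigma$, and the rounds after $L_0$ contribute at most $f_{L_0}$. By \eqref{eq:fL}, both $f_{L_0}$ and $\sigma^2\sum_{L=3}^{L_0}Lf_{L-2}$ are $O(\sigma)$. With \eqref{eq:sum}, we conclude that
\[
p^*=\sigma\sum_{L=0}^{L_0}f_L+O(\sigma)=\sqrt{\frac{\pi\sigma}2}+O(\sigma).
\]
\end{proofof}

\end{document}
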